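# Proximal Hamiltonian Sampling with a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Markov chain Monte Carlo (MCMC) methods sample from a density proportional to $\exp(-f-g)$ on $\mathbb R^d$ using the gradient of the smooth term $f$ and the proximal mapping of the non-smooth term $g$. We ask how many such queries one accurate sample needs. Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $g$ be any convex function (hard constraints included), and let the target have covariance at least $\sigma^2I$. We prove that $\tilde O\big(d\sqrt{(L+\sigma^{-2})/\mu}\big)$ queries suffice from a cold start, with polylogarithmic dependence on the total variation error. The best previous bound was of order $d^{5/4}$ and assumed a warm start. Our algorithm runs a Hamiltonian sampler on a sequence of Moreau-Yosida (MY) envelopes. Each envelope has an effective dimension, which controls both the step size and the speed at which the regularization parameter can be lowered, and which shrinks as the envelope sharpens. Without strong convexity, every isotropic log-concave distribution can be sampled with $\tilde O(d)$ proximal queries from a warm start and $\tilde O(d^{5/4})$ from a cold start.

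## I. Introduction

Bayesian models in signal processing encode sparsity, low rank and positivity through priors that are not differentiable or that vanish outside a convex set. Proximal algorithms compute the maximum a posteriori (MAP) estimate of such a model in a number of iterations that hardly depends on the dimension. Posterior means and credible intervals require samples, and the cost of sampling with the same tools is much less well understood.

Pereyra [1] introduced MY-envelopes into MCMC. Durmus, Moulines and Pereyra [2] proposed smoothing only the non-smooth part of the potential, and Chaari et al. [3] brought envelopes to Hamiltonian Monte Carlo (HMC). Shukla, Vats and Chi [4] studied the combination of these ideas, proximal HMC (p-HMC), motivated by the good scaling of HMC with dimension. They gave conditions for geometric ergodicity and a heuristic for the regularization parameter $\lambda$. Two questions remain. How well can a proximal Hamiltonian method scale with dimension, and how must $\lambda$ be chosen to achieve this?

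The difficulty is that an accurate envelope is stiff. For a Gaussian restricted to the positive orthant, the envelope is close to the target only when $\lambda\lesssim d^{-2}$, so its condition number is of order $d^2$ [5]. The accelerated samplers of [6], [7] then need about $d^{5/4}$ queries, provided that a nearly correct sample is supplied as a starting point.

We show that a sharp envelope is stiff in only a few directions on average. Their number is measured by
$$k(\lambda)=\lambda\,\mathbb E\|\nabla g^\lambda(x)\|^2,$$
where $g^\lambda$ is the envelope and $x$ follows the smoothed posterior. We call $k(\lambda)$ the *effective dimension*.

**Contributions.**

- We show that a Hamiltonian sampler mixes on the envelope in about $\lambda^{-1/2}k(\lambda)^{1/4}$ queries. The effective dimension takes the place of $d$ (Theorem 1).
- We show that $\lambda$ can be halved in about $k(\lambda)^{1/2}$ stages, each of which supplies a warm start for the next (Proposition 2).
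- We show that $k(\lambda)=\tilde O(1+d\sqrt\lambda/\sigma)$ for every convex $g$ (Proposition 3).
- We deduce that $\tilde O(d)$ queries produce an accurate sample from a cold start (Theorem 2), and we extend the analysis beyond strong convexity (Theorem 3).

Section II reviews the model and earlier work. Section III presents the algorithm, and Section IV states its properties. Section V explains the choice of $\lambda$. Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Bayesian models

We consider a posterior density
$$\Pi(x)=Z^{-1}e^{-U(x)},\qquad U=f+g,\qquad 0<Z<\infty .$$
Here $f$ is convex with an $L$-Lipschitz gradient, and $g:\m\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. A *query* returns a gradient of $f$, a value of $g$, or a proximal mapping of $g$. Arithmetic is exact, and we count the expected number of queries.

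A law $\nu_0$ is *$M$-warm* for $\nu$ if $\int\nu_0^2/\nu\le M$. We say that $\nu$ has *Poincaré constant* $C_P$ if $\operatorname{Var}_\nu\phi\le C_P\,\mathbb E_\nu\|\nabla\phi\|^2$ for all smooth $\phi$.

Throughout, $c$ and $C$ are positive universal constants, $\zeta\sim N(0,I)$, and $\delta\in(0,1/2)$ is the desired total variation (TV) error. The notation $\tilde O$ hides powers of the logarithms of $d$, $1/\delta$, $M$ and scale-free ratios of the given parameters.

### B. Hamiltonian Monte Carlo

For a smooth potential $V$, HMC attaches a momentum $w\sim N(0,I)$ to the position $x$ and takes leapfrog steps. One step of size $2h$ can be written as
$$y=x+hw,\qquad w'=w-2h\nabla V(y),\qquad x'=y+hw'. \tag{1}$$
The end of the trajectory is accepted or rejected according to its energy error. On smooth product targets, about $d^{1/4}$ steps per trajectory are needed [8].

### C. Proximal methods in MCMC

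**Definition II.1.** For $\lambda>0$, the MY-envelope of $g$ is
$$g^\lambda(x)=\min_z\Big\{g(z)+\frac{\|x-z\|^2}{2\lambda}\Big\},$$
and $\operatorname{prox}_g^\lambda(x)$ is the minimizer.

The envelope is convex and lies below $g$. Its gradient $(x-\operatorname{prox}_g^\lambda(x))/\lambda$ is $1/\lambda$-Lipschitz, and $\partial_\lambda g^\lambda=-\|\nabla g^\lambda\|^2/2$. As in [2], [4], we smooth only $g$, so that gradients are available without an inner solver:
$$U_\lambda=f+g^\lambda,\qquad \Pi_\lambda=Z(\lambda)^{-1}e^{-U_\lambda}.$$

The first guarantees for projected and proximal Langevin methods under constraints were of order $d^5$ or more, and polynomial in $1/\delta$ [9], [10]. Random walks, which use only function values, need about $d^2$ queries from a warm start [11], [12]. For $G$-Lipschitz $g$, the proximal sampler needs $\tilde O((G^2+L\sqrt d)/\mu)$ queries [13]. Better bounds are known if one can sample from $e^{-g}$ times an arbitrary isotropic Gaussian [14], [15]. For general $g$, that subproblem is itself an instance of ours.

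The closest work is by Sun [5], who samples from one sharp envelope and removes the bias by a final rejection step. We use the same final step. Table I compares the resulting bounds with ours.

| Method | Warm start | Cold start |
|---|---|---|
| Random walks [11], [12] | $d^2$ | more than $d^2$ |
| Envelope with bouncy particle sampler [5] | $d^2$ | not given |
| Envelope with accelerated sampler [5]–[7] | $d^{5/4}$ | $d^{7/4}$, by adding Gaussian cooling |
| This paper | $d$ | $d$ |

*Table I. Queries for general convex $g$, up to logarithms, when $L/\mu$ and $1/(\mu\sigma^2)$ are bounded.*

Other recent samplers for smooth targets do not close the gap. At condition number $\kappa=d^2$, the cold-start bounds $\kappa^{6/7}d^{1/4}$ [7] and $\kappa d^{o(1)}$ [16] are close to $d^2$. The underdamped Langevin bound $\kappa^{2/3}d^{1/3}$ quoted in [5] is $d^{5/3}$.

Decreasing sequences of envelopes have been used with unadjusted Langevin methods in [17], [18]. Traces of Hessians serve as effective dimensions in the Langevin analyses [19], [20].

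## III. Annealed Proximal Hamiltonian Monte Carlo

### A. A leapfrog step that is never rejected

Let $V$ be convex with a $\Lambda$-Lipschitz gradient, let $\nu\propto e^{-V}$, and let $h^2\Lambda\le1/8$. We replace (1) by the following move from $(x,w)$, which we call an *arc*.

1. Set $y=x+hw$ and $\hat x=\operatorname{prox}_V^{h^2}(y)$. Draw $\tilde x\sim N(\hat x,h^2I)$ and $p\sim N(0,I)$ independently, and set $F=\nabla V(\tilde x)$.
2. For a time $\pi h$, with $y$ and $F$ fixed, follow the harmonic motion
$$\dot x=p,\qquad \dot p=(y-x)/h^2-F .$$
Let $R=\nabla V(x)-F$. At rate $\langle p,R\rangle_+$, *bounce*: replace $p$ by $p-2\langle p,R\rangle R/\|R\|^2$.
3. Set $w=(x-y)/h$.

If no bounce occurs, an arc is exactly the leapfrog step (1) with $F$ in place of $\nabla V(y)$. The bounces replace the accept-reject step of p-HMC.

This move is a variant of the half-turn of Chen et al. [6] and Yuan, Guo and Chen [7], whose bounce mechanism appears in [21]. What is new here is the bound on the admissible step size.

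**Algorithm 1** (one iteration, given $V$, $h$ and $N$).

1. With probability $1/2$, return the current position $x$.
2. Otherwise draw $w\sim N(0,I)$ and run $N$ successive arcs.
3. Return the position at an independent uniform time in $[0,N\pi h]$.

To implement an arc, we replace $\hat x$ by the result of $m$ iterations of $z\mapsto y-h^2\nabla V(z)$ started at $y$. We propose bounces at the constant rate $2/h$ and accept each with probability $\min\{1,h\langle p,R\rangle_+/2\}$. An arc then costs $O(m)$ gradients. Theorem 1 accounts for both approximations.

### B. Centering and annealing

Suppose that $f$ is $\mu$-strongly convex. We first find a point $x^*$ and a subgradient $s\in\partial g(x^*)$ with $\|\nabla f(x^*)+s\|^2\le\mu$. To do so, run the accelerated proximal gradient method [22] to within $\sqrt\mu/(2L)$ of the MAP estimate, and take one more proximal gradient step. This costs $\tilde O(\sqrt{L/\mu})$ queries. The initial distance to the MAP estimate enters only through a logarithm, which we include in $\tilde O$.

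We then translate $x^*$ to the origin, move the linear function $\langle s,\cdot\rangle$ from $g$ to $f$, and subtract constants. The target and the cost of a query are unchanged, and now
$$g\ge g(0)=0,\qquad \min f=0,\qquad f(0)\le\tfrac12,\qquad \|\nabla f(0)\|^2\le\mu. \tag{2}$$
When $\mu=0$, a given minimizer of $U$ yields (2) in the same way.

The full sampler uses a final parameter $\lambda_*\le1/L$ and an upper bound $\bar k(\lambda)$ on the effective dimension. Both are specified in Section V.

**Algorithm 2** (annealed proximal HMC).

1. Set $t=6Ld$ and draw $x\sim N(0,I/t)$. Iterate Algorithm 1 on $U_{1/L}+t\|\cdot\|^2/2$. Divide $\mu+t$ by $1+d^{-1/2}$ and repeat, ending with a stage at $t=0$.
2. Set $\lambda=1/L$. While $\lambda>\lambda_*$, update
$$\lambda\leftarrow\max\Big\{\lambda_*,\ \frac{\lambda}{1+\bar k(\lambda)^{-1/2}}\Big\}$$
and iterate Algorithm 1 on $U_\lambda$.
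3. Return $x$ with probability $\exp(g^{\lambda_*}(x)-g(x))$. Otherwise restart, giving up after $C\log(1/\delta)$ attempts.

Step 1 is a form of Gaussian cooling [11].

## IV. Properties of the Sampler

### A. Invariance

**Proposition 1.** Suppose that $x\sim\nu$ and $w\sim N(0,I)$ are independent initially. At each fixed time during the subsequent arcs, the triple $(x,(y-x)/h,p)$ has law $\nu\otimes N(0,I)\otimes N(0,I)$, and it is conditionally independent of $\tilde x$ given $y$. In particular, Algorithm 1 leaves $\nu$ invariant.

*Proof.* See Appendix B.

### B. Rate of convergence

**Theorem 1.** Let $V$ be convex with a $\Lambda$-Lipschitz gradient. Suppose that $\nu\propto e^{-V}$ has Poincaré constant $C_P$, and that
$$\mathbb E_\nu\|\nabla V\|^2\le k\Lambda\qquad\text{for some }k\ge1 .$$
Set
$$m=\Big\lceil C\log\frac{dkM\Lambda C_P}{\delta}\Big\rceil,\qquad h=\frac{c}{m\sqrt\Lambda\,k^{1/4}},\qquad N=\Big\lceil\frac{\sqrt{C_P}}h\Big\rceil .$$
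From any $M$-warm start, $O(m)$ iterations of the implemented Algorithm 1 give a law within TV distance $\delta$ of $\nu$. The expected number of gradient evaluations is
$$O\big(m^3\sqrt{\Lambda C_P}\;k^{1/4}\big).$$

*Proof.* See Appendix C.

*Remark 1.* Since $\mathbb E\|\nabla V\|^2=\mathbb E\Delta V\le d\Lambda$, one may always take $k=d$. This gives the $d^{1/4}$ rate of [6], [7]. For the sharpest envelope that we use, $k$ is bounded by a constant.

### C. Query complexity

A non-smooth potential has no upper bound on its curvature. We use instead one of three conditions saying that the posterior is not too thin. Let
$$\mathcal S=\{x:U(x)\le\min U+4d\}.$$

*Assumption 1.* One of the following holds, with a known parameter.

- (a) $\operatorname{Cov}(\Pi)\succeq\sigma^2I$, where $\sigma\le L^{-1/2}$.
- (b) $\Pr(x_0+r\zeta\in\mathcal S)\ge1/2$ for some $x_0$, where $r\le L^{-1/2}$.
- (c) $\mathcal S$ contains a ball of radius $r_0\le\sqrt{d/L}$ about some $x_0$.

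The point $x_0$ need not be known. The upper bounds on the parameters can be met by decreasing them, so they only record the cost of the smooth term.

**Lemma 1.** Condition (a) implies (b) with $r=c\sigma/\log^C(2d)$, and it implies (c) with $r_0=c\sigma$.

*Proof.* See Appendix E. The main input is a theorem of Bizeul and Klartag [23].

The next theorem is our main result.

**Theorem 2.** Let $f$ be $\mu$-strongly convex with $\mu>0$. Algorithm 2, with each stage tuned by Theorem 1, returns a sample within TV distance $\delta$ of $\Pi$. Under conditions (a), (b) and (c) respectively, the expected number of queries is
$$\tilde O\Big(\frac d{\sigma\sqrt\mu}\Big),\qquad \tilde O\Big(\frac d{r\sqrt\mu}\Big),\qquad \tilde O\Big(\frac{d^{5/4}}{r_0\sqrt\mu}\Big).$$

*Proof.* See Appendix F.

**Theorem 3.** Let $f$ be convex, and let $\Pi$ have Poincaré constant $C_P$. A sample within TV distance $\delta$ of $\Pi$ can be generated at the following expected costs.

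1. Under condition (c), given a minimizer of $U$ and an $M$-warm start: $\tilde O(d\sqrt{C_P}/r_0)$ queries.
2. If $g$ is $G$-Lipschitz, given an $M$-warm start: $\tilde O\big(\sqrt{C_P}\,(G+\sqrt L\,d^{1/4})\big)$ queries.
3. Under condition (a), given a point $x_c$ and a number $R_0\ge\sqrt{C_P}$ with $\mathbb E_\Pi\|x-x_c\|^2\le R_0^2$: $\tilde O\big(d\,R_0^{1/2}C_P^{1/4}/\sigma\big)$ queries, without a warm start.

*Proof.* See Appendix G.

*Remark 2.* Take $f=0$, and let $\Pi$ have mean zero and identity covariance. Then $C_P\le C\log(2d)$ by [24]. Parts 1 and 3 give $\tilde O(d)$ proximal queries from a warm start and $\tilde O(d^{5/4})$ from a cold start. For the uniform distribution on a convex body, these queries are Euclidean projections.

## V. Choice of $\lambda$

Throughout this section we assume (2). Define
$$K(\lambda)=\log\frac{Z(\lambda)}Z\ge0,\qquad k(\lambda)=\lambda\,\mathbb E_{\Pi_\lambda}\|\nabla g^\lambda\|^2 .$$
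If a draw from $\Pi_\lambda$ is accepted with probability $e^{g^\lambda-g}$, then the acceptance rate is $e^{-K(\lambda)}$ and accepted draws have law $\Pi$. We therefore want $K(\lambda_*)=O(1)$.

The following proposition shows that $k(\lambda)$ governs the remaining tuning choices. Parts (i) and (iii) use concavity of the log-partition function, an idea familiar from simulated annealing [25].

**Proposition 2.**

- (i) $K$ is concave, and $k(\lambda)=2\lambda K'(\lambda)\le\min\{2K(\lambda),\,d+1\}$.
- (ii) $\lambda\,\mathbb E_{\Pi_\lambda}\|\nabla U_\lambda\|^2\le k(\lambda)+2Ld\lambda$.
- (iii) For $0<s\le1/2$, the law $\Pi_\lambda$ is $\exp(\frac43s^2k(\lambda))$-warm for $\Pi_{\lambda/(1+s)}$.

**Proposition 3.** For $\lambda\le1/L$,
$$K(\lambda)\le\log4+12\,d\sqrt\lambda/r\quad\text{under (b)},$$
$$K(\lambda)\le7+61\,d^2\lambda/r_0^2\quad\text{under (c)}.$$

*Proof.* See Appendix D for both propositions.

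We accordingly choose the parameters
$$\begin{aligned}
\text{under (b):}\quad&\lambda_*=r^2/d^2,&&\bar k(\lambda)=30\sqrt{\lambda/\lambda_*},\\
\text{under (c):}\quad&\lambda_*=r_0^2/d^2,&&\bar k(\lambda)=\min\{140\,\lambda/\lambda_*,\ 4d\}.
\end{aligned}\tag{3}$$
Under (a), we use the first line with $r$ from Lemma 1. In each case, for $\lambda_*\le\lambda\le1/L$,
$$K(\lambda_*)\le C,\qquad \bar k(\lambda)\ge\max\{4,\ k(\lambda)+2Ld\lambda\}. \tag{4}$$

To see the resulting trade-off, take $\mu=L=r=1$. Halving $\lambda$ takes about $\bar k^{1/2}$ stages, and each stage costs about $\lambda^{-1/2}\bar k^{1/4}$ queries.

| $\lambda$ | $\bar k(\lambda)$ | Stages per halving | Queries per stage | Queries per halving |
|---|---|---|---|---|
| $1$ | $d$ | $d^{1/2}$ | $d^{1/4}$ | $d^{3/4}$ |
| $d^{-1}$ | $d^{1/2}$ | $d^{1/4}$ | $d^{5/8}$ | $d^{7/8}$ |
| $d^{-2}$ | $1$ | $1$ | $d$ | $d$ |

*Table II. Orders of magnitude along the annealing path.*

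Most stages take place where they are cheap. Up to logarithms, the whole path costs as much as its last stage.

## VI. Examples

### A. Positivity constraints

Let $g=g_0+\iota$, where $g_0$ is convex and $G$-Lipschitz and $\iota$ is the convex indicator of $[0,\infty)^d$. A total variation prior on a nonnegative image has this form.

Let $x_{\rm MAP}$ minimize $U$. Put $b=\sqrt{2\log(4d)}$ and $x_0=x_{\rm MAP}+rb\mathbf 1$. With probability at least $1/2$, the point $x_0+r\zeta$ is nonnegative and within $r(b+2)\sqrt d$ of $x_{\rm MAP}$. Hence condition (b) holds with
$$\frac1r=(b+2)\Big(\sqrt L+\frac{G+\|\nabla f(x_{\rm MAP})\|}{\sqrt d}\Big).$$
When $G$ and $\|\nabla f(x_{\rm MAP})\|$ are $O(\sqrt{Ld})$, Theorem 2 gives $\tilde O(d\sqrt{L/\mu})$ queries.

For $f=\|x\|^2/2$ and $g_0=0$, direct integration gives
$$K(\lambda)=d\log\Big(1+\sqrt{\lambda/(1+\lambda)}\Big),$$
as noted in [5]. The first bound in Proposition 3 is therefore sharp up to a logarithm.

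### B. Nuclear-norm priors

Let $g=\alpha\|X\|_*$ on $n\times n$ matrices, as in [1], [4]. Then $d=n^2$, and $g$ is Lipschitz with $G=\alpha\sqrt n$.

For any $G$-Lipschitz $g$ we have $\|\nabla f(x_{\rm MAP})\|\le G$, so condition (c) holds with $r_0=\min\{d/G,\sqrt{d/L}\}$. At the usual penalty level $\alpha\asymp\sqrt{Ln}$, with $L/\mu$ bounded, we obtain $\tilde O(d^{3/4})$ queries from a cold start and $\tilde O(d^{1/2})$ from a warm start. The corresponding bounds from [13] and from [5]–[7] are $\tilde O(d)$ and $\tilde O(d^{3/4})$.

## VII. Conclusion

Gradients and proximal mappings suffice to sample from any well-conditioned, strongly log-concave posterior with a nearly linear number of queries. No warm start and no structure in the convex penalty are needed. The effective dimension $k(\lambda)$ determines the step size, the annealing schedule and the final value of $\lambda$.

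These guarantees concern Algorithm 2 rather than the Metropolized p-HMC of [4], and they require convex $f$. We have not optimized constants or logarithms, and we report no numerical experiments. We also prove no lower bound. It remains open whether $o(d)$ proximal queries can suffice, and whether the cold-start cost without strong convexity can be lowered from $d^{5/4}$ to $d$.

## Appendix

### A. Results used in the proofs

**(F1)** [26] If a law has Poincaré constant $C_P$ and $\phi$ is 1-Lipschitz, then $\mathbb E\exp(|\phi-\mathbb E\phi|/\sqrt{C_P})\le6$.

**(F2)** [26] Suppose that $-\log q$ is $h^{-2}$-strongly convex with minimizer $\hat x$. Then $q$ has Poincaré constant $h^2$, and $\mathbb E_q\|x-\hat x\|^2\le dh^2$. For 1-Lipschitz $\phi$ and $t\ge0$,
$$\Pr\nolimits_q(\phi>\mathbb E_q\phi+ht)\le e^{-t^2/2}.$$
The Talagrand and logarithmic Sobolev inequalities give the Wasserstein bound
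$$W_2(q',q)^2\le h^4\,\mathbb E_{q'}\|\nabla\log(q'/q)\|^2 .$$

**(F3)** [27] Under $N(\hat x,h^2I)$, we have $\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb Ee^{2h^2\|\nabla\phi\|^2}$.

**(F4)** Let $V$ be as in Theorem 1, let $\mathcal L=\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle$, and write $\|\cdot\|_j$ for $L^j$ norms. For $\varphi\in C_c^\infty$, integration by parts under $\nu$ gives
$$\|\mathcal L\varphi\|_2^2=\mathbb E\|\nabla^2\varphi\|_{\rm F}^2+\mathbb E\langle\nabla\varphi,\nabla^2V\,\nabla\varphi\rangle, \tag{5}$$
where $\nabla^2V$ exists almost everywhere. It also gives $\|\nabla\varphi\|_2\le\sqrt{C_P}\,\|\mathcal L\varphi\|_2$.

The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2(\nu)$. Indeed, $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ because the density is positive and locally Lipschitz [28], and its kernel consists of the constants.

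**(F5)** [29] A log-concave density on $\mathbb R$ with variance at least $\sigma^2$ is bounded by $1/\sigma$. A mean-zero log-concave density $\Pi$ on $\mathbb R^d$ satisfies $\sup\Pi\le e^d\Pi(0)$. Its Ball body
$$B=\Big\{x:(d+1)\int_0^\infty s^d\,\Pi(sx)\,ds\ge\Pi(0)\Big\}$$
is convex, has barycenter zero, and has volume at most $e/\Pi(0)$. For every $\theta$,
$$\int_B|\langle x,\theta\rangle|\,dx=\mathbb E_\Pi|\langle x,\theta\rangle|/\Pi(0).$$

**(F6)** Suppose that the uniform law on a convex body $B$ has mean zero and identity covariance. Then $B$ contains the unit ball [29], and its gauge satisfies $\mathbb E\|\zeta\|_B\le C\log^C(2d)$ [23].

**(F7)** [30] If two log-concave laws are at TV distance at most $1-\eta$, then their optimal Poincaré constants agree up to a factor depending only on $\eta$.

### B. Proof of Proposition 1

Given $y$, the initial position has density
$$q_y(x)\propto\exp\big(-V(x)-\|x-y\|^2/(2h^2)\big).$$
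Fix $y$ and $F$. Then $q_y\otimes N(0,I)$ has density proportional to $e^{-H-D}$, where
$$H=\frac{\|x-y\|^2}{2h^2}+\langle F,x\rangle+\frac{\|p\|^2}2,\qquad D=V(x)-\langle F,x\rangle .$$

The harmonic flow and the reflections preserve both $H$ and Lebesgue measure. Each path therefore stays in a compact set and has finitely many bounces. For prescribed bounce times $t_1<\dots<t_j<t$, the map from the initial state to the state at time $t$ is a measure-preserving bijection.

The joint density of the initial state and the bounce times is proportional to
$$\exp\Big(-H-D(x_0)-\int_0^t\langle p,R\rangle_+\,ds\Big)\prod_i\langle p_{t_i-},R_{t_i}\rangle_+ .$$
Since $R=\nabla D$,
$$D(x_0)+\int_0^t\langle p,R\rangle_+\,ds=D(x_t)+\int_0^t\langle-p,R\rangle_+\,ds .$$
Also $\langle p_{t_i-},R_{t_i}\rangle=\langle-p_{t_i+},R_{t_i}\rangle$. The reversed path $(x_{t-s},-p_{t-s})$ thus has the same density as the original one. It follows that $(x_t,p_t)\sim q_y\otimes N(0,I)$ for every $y$ and $F$.

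This proves the claim during one arc. Step 3 changes the sign of $(y-x)/h$, which preserves its joint law with $x$. The claim follows for all arcs by induction. ∎

### C. Proof of Theorem 1

Put $a=h^2\Lambda$, $\hat F=\nabla V(\hat x)$ and $\gamma_y=N(\hat x,h^2I)$. Until Step 5, all expectations refer to the stationary process of Proposition 1. Define
$$\rho(y)^2=h^2\,\mathbb E_{q_y}\|\nabla V(x)-\hat F\|^2 .$$

*Step 1: the gradient varies little under $q_y$.* We show that
$$a\le\frac1{8m},\qquad \Pr\Big(\rho(y)^2>\frac1{100m}\Big)\le e^{-m}. \tag{6}$$
The first inequality holds because $a=c^2/(m^2\sqrt k)$.

For a smooth Lipschitz function $\phi$, integration by parts and (5) give
$$|\mathbb E[\phi(\nabla V)\,\mathcal L\varphi]|=|\mathbb E\langle\nabla^2V\,(\nabla\phi)(\nabla V),\nabla\varphi\rangle|\le\sqrt\Lambda\,\|(\nabla\phi)(\nabla V)\|_2\,\|\mathcal L\varphi\|_2 .$$
By the density statement in (F4), the law of $\nabla V(x)$ has Poincaré constant $\Lambda$. Hence (F1) gives
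$$\|\nabla V\|_{2m}\le Cm\sqrt{k\Lambda}. \tag{7}$$

Write $w=(y-x)/h$ and $\bar F=\mathbb E[\nabla V(x)\mid y]$. We have $x-\hat x=h^2\hat F-hw$, and integration by parts under $q_y$ gives $\mathbb E[w\mid y]=h\bar F$. By co-coercivity of $\nabla V$,
$$\begin{aligned}
\rho^2&\le a\,\mathbb E[\langle\nabla V(x)-\hat F,\,x-\hat x\rangle\mid y]\\
&=a\Big(h^2\big(2\langle\bar F,\hat F\rangle-\|\hat F\|^2\big)-h\,\mathbb E[\langle\nabla V(x),w\rangle\mid y]\Big)\\
&\le a\,\mathbb E\big[h^2\|\nabla V(x)\|^2-h\langle\nabla V(x),w\rangle\ \big|\ y\big].
\end{aligned}$$
Unconditionally, $w$ is standard Gaussian and independent of $x$. By (7),
$$\|\rho^2\|_m\le C\big(a^2km^2+a^{3/2}k^{1/2}m^{3/2}\big)\le\frac1{100\,e\,m}$$
when $c$ is small. Markov's inequality proves (6). The rest of the proof uses the choice of $h$ only through (6).

*Step 2: a good event.* Let
$$E=\Big\{h\|R\|\le m^{-1/2},\quad \gamma_y(\tilde x)\le2e^3q_y(\tilde x)\Big\}.$$
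Fix $y$ with $\rho^2\le1/(100m)$. We have $q_y\propto e^{-\hat D}\gamma_y$, where $\hat D(x)=V(x)-\langle\hat F,x\rangle$. The function $\phi=h\|\nabla\hat D\|$ is $(a/h)$-Lipschitz, and $\mathbb E_{q_y}\phi\le\rho$. By (F2), $W_2(q_y,\gamma_y)\le h\rho$, so $\mathbb E_{\gamma_y}\phi\le2\rho$.

Concentration under both laws shows that, outside probability $2e^{-m}$,
$$h\|R\|\le\phi(x)+\phi(\tilde x)\le3\rho+2a\sqrt{2m}\le m^{-1/2}.$$

Under $\gamma_y$ we can write $\phi\le2\rho+aS$, where $S\ge0$ and $\Pr(S>t)\le e^{-t^2/2}$. Put $\hat D_0=\hat D-\mathbb E_{\gamma_y}\hat D$. For $|s|\le m$, (F3) gives
$$\mathbb E_{\gamma_y}e^{s\hat D_0}\le e^{16s^2\rho^2}\,\mathbb Ee^{S^2/4}\le2e^{s^2/m}.$$
Taking $s=-1$ shows that $\gamma_y/q_y\le2e\cdot e^{\hat D_0}$. Taking $s=m$ shows that $\hat D_0(\tilde x)\le2$ outside probability $2e^{-m}$. Altogether, $\Pr(E^c)\le5e^{-m}$.

For every $y$ we have $\|R\|\le\Lambda(\|x-\hat x\|+\|\tilde x-\hat x\|)$, so (F2) gives $\|R\|_4\le C\sqrt d/h$. Put $T=N\pi h$ and $\epsilon=N\sqrt d\,e^{-m/4}$. Hölder's inequality yields
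$$T\,\|R\,\mathbf 1_{E^c}\|_2\le C\epsilon. \tag{8}$$

*Step 3: the force error is small in any slowly varying direction.* We claim that for $\varphi\in C_c^\infty$,
$$\mathbb E\big[\langle R,\nabla\varphi(x)\rangle^2\mathbf 1_E\big]\le C\|\mathcal L\varphi\|_2^2. \tag{9}$$
Let $\xi=\mathbb E[\nabla\varphi(x)\mid y]$. The Poincaré inequality for $q_y$ gives
$$\mathbb E\|\nabla\varphi-\xi\|^2\le h^2\,\mathbb E\|\nabla^2\varphi\|_{\rm F}^2 .$$
Since $\|R\|\le1/h$ on $E$, it follows that $\mathbb E[\langle R,\nabla\varphi-\xi\rangle^2\mathbf 1_E]\le\mathbb E\|\nabla^2\varphi\|_{\rm F}^2$.

On $E$, we may replace the law of $\tilde x$ by $q_y$ at the price of a factor $2e^3$. Therefore
$$\begin{aligned}
\mathbb E[\langle R,\xi\rangle^2\mathbf 1_E]&\le C\,\mathbb E\operatorname{Var}_{q_y}\langle\nabla V,\xi\rangle\le Ch^2\,\mathbb E\|\nabla^2V\,\xi\|^2\\
&\le Ca\,\mathbb E\langle\nabla\varphi,\nabla^2V\,\nabla\varphi\rangle+Ca^2\,\mathbb E\|\nabla^2\varphi\|_{\rm F}^2 .
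\end{aligned}$$
The last step writes $\xi=\nabla\varphi+(\xi-\nabla\varphi)$ and uses $0\preceq\nabla^2V\preceq\Lambda I$. Now (5) gives (9).

*Step 4: a variance inequality.* The test function used here is adapted from analyses of continuous-time kinetic samplers, such as [31].

At time $h\theta$ after the start of an arc, where $0\le\theta\le\pi$, define
$$v=\frac{y-x}h\cos\theta+p\sin\theta .$$
Between bounces, $\dot v=-F\sin\theta$. At both ends of an arc, $v$ equals the variable $w$ of the algorithm, so $v$ does not jump from one arc to the next.

Let $\psi_t=\langle v_t,\nabla\varphi(x_t)\rangle$. By Dynkin's formula, $\psi_t-\int_0^t\Gamma_s\,ds$ is a martingale, where
$$\Gamma=\sin\theta\;\mathcal L\varphi+\Gamma_1+\Gamma_2,$$
$$\Gamma_1=\langle v,\nabla^2\varphi\,p\rangle-\sin\theta\,\Delta\varphi,\qquad \Gamma_2=\sin\theta\Big(1-\frac{2\langle p,R\rangle_+^2}{\|R\|^2}\Big)\langle R,\nabla\varphi\rangle .$$
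We set $\Gamma_2=0$ when $R=0$. All terms are integrable by stationarity.

By Proposition 1, $\Gamma_1$ and $\Gamma_2$ have conditional mean zero given $x$. A Gaussian calculation gives $\mathbb E\Gamma_1^2\le2\,\mathbb E\|\nabla^2\varphi\|_{\rm F}^2$. Moreover, $p$ is independent of $(x,y,\tilde x)$. Thus (8), (9) and $T\ge\pi\sqrt{C_P}$ give
$$\|\Gamma_2\mathbf 1_E\|_2\le C\|\mathcal L\varphi\|_2,\qquad \|\Gamma_2\mathbf 1_{E^c}\|_1\le2\|R\mathbf 1_{E^c}\|_2\|\nabla\varphi\|_2\le C\epsilon\|\mathcal L\varphi\|_2 .$$

Let $u$ be bounded with mean zero, and define
$$\mathcal E(u)=\frac1T\int_0^T\mathbb E\big(u(x_t)-u(x_0)\big)^2dt .$$
Multiply the martingale by $u(x_0)$ and take expectations. We have $\mathbb E[u(x_0)\psi_0]=0$, and the time average of $\sin\theta$ is $2/\pi$. Hence
$$\begin{aligned}
\frac2\pi\,\mathbb E[u\,\mathcal L\varphi]&=\frac1T\,\mathbb E[u(x_0)\psi_T]+\frac1T\int_0^T\mathbb E\big[(u(x_t)-u(x_0))\,\Gamma_t\big]dt\\
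&\le\Big(\frac1\pi\|u\|_2+C\,\mathcal E(u)^{1/2}+C\epsilon\|u\|_\infty\Big)\|\mathcal L\varphi\|_2,
\end{aligned}$$
where we used $\|\psi_T\|_2=\|\nabla\varphi\|_2\le\sqrt{C_P}\|\mathcal L\varphi\|_2$. Letting $\mathcal L\varphi\to u$ in $L^2(\nu)$ gives
$$\|u\|_2^2\le C\,\mathcal E(u)+C\epsilon^2\|u\|_\infty^2. \tag{10}$$

*Step 5: mixing.* By Markov's inequality, an $M$-warm law is within TV distance $\delta/2$ of a law whose density relative to $\nu$ is at most $M'=4M/\delta$. Start from the latter law, and let $1+u_n$ be the relative density after $n$ exact iterations. By invariance, $0\le1+u_n\le M'$.

Let $P$ be the kernel of steps 2 and 3 of Algorithm 1. Then $u_{n+1}=(u_n+P^*u_n)/2$, and $P^*$ is a contraction on $L^2(\nu)$. Consequently,
$$\|u_{n+1}\|_2^2\le\tfrac12\|u_n\|_2^2+\tfrac12\mathbb E_\nu[u_nPu_n]=\|u_n\|_2^2-\tfrac14\mathcal E(u_n).$$
Together with (10), this gives $\|u_n\|_2^2\le(e^{-cn}+C\epsilon^2)M'^2$.

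*Step 6: implementation.* Couple an implemented iteration with an exact stationary one.

The fixed-point map contracts by the factor $a\le1/8$. Its error after $m$ iterations is at most $2e^{-m}h^2\|\nabla V(y)\|$, and $h\,\mathbb E\|\nabla V(y)\|\le2\sqrt d$. The Gaussian draws $\tilde x$ can therefore be made equal in all $N$ arcs outside probability $C\epsilon$.

Drive both bounce clocks by the same Poisson process. The probability that the rate cap removes a bounce is at most
$$T\,\mathbb E\big(\langle p,R\rangle-2/h\big)_+\le Te^{-2m}/h+T\,\mathbb E[\|R\|\mathbf 1_{E^c}]\le C\epsilon .$$

The exact chain always has relative density at most $M'$. The two chains thus agree for $n$ iterations outside probability $CnM'\epsilon$. With $n=Cm$ and the stated choice of $m$, the total TV error is at most $\delta$.

Finally, $1=\mathbb E[(x_1-\mathbb Ex_1)\,\partial_1V]\le\sqrt{\Lambda C_P}$, so $N=O(m\sqrt{\Lambda C_P}\,k^{1/4})$. The expected number of gradients is $O(nNm)$. ∎

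### D. Proofs of Propositions 2 and 3

We begin with a pointwise inequality. Let $z=\operatorname{prox}_g^\lambda(x)$ and $b\ge2L\lambda$. Since $\min f=0$, we have $\|\nabla f\|^2\le2Lf$. Therefore
$$f(z)\le\Big(\sqrt{f(x)}+\sqrt{L/2}\,\|x-z\|\Big)^2\le(1+b)\Big(f(x)+\frac L{2b}\|x-z\|^2\Big).$$
Because $g\ge0$, it follows that
$$U_\lambda(x)\ge\frac{U(z)}{1+b}+\frac{\|x-z\|^2}{4\lambda}. \tag{11}$$
The potential $U$ grows at least linearly, so $U_\lambda$ does too. This justifies the differentiations and integrations by parts below.

*Proof of Proposition 2.*

(i) The function $g(z)+\|x-z\|^2/(2\lambda)$ is jointly convex in $(x,z,\lambda)$. Hence $U_\lambda(x)$ is jointly convex in $(x,\lambda)$, and $K$ is concave by Prékopa's theorem. Differentiating gives $k=2\lambda K'$. Since $K$ is concave and nonnegative, $\lambda K'\le K$.

By (2), $\nabla g^\lambda(0)=0$, so co-coercivity gives $\lambda\|\nabla g^\lambda(x)\|^2\le\langle\nabla g^\lambda(x),x\rangle$. Also $\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge-1/2$. The identity $\mathbb E\langle\nabla U_\lambda(x),x\rangle=d$ now gives $k\le d+1$.

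(ii) Let $J=\mathbb E\|\nabla U_\lambda\|^2$. Integration by parts gives
$$J=\mathbb E\Delta f+\mathbb E\langle\nabla g^\lambda,\nabla U_\lambda\rangle\le Ld+\frac{k}{2\lambda}+\frac J2 .$$

(iii) The envelope is an infimum of affine functions of $1/\lambda$, so it is concave in $1/\lambda$. Hence $2g^\lambda-g^{\lambda/(1+s)}\ge g^{\lambda/(1-s)}$. Using the concavity of $K$,
$$\begin{aligned}
\log\int\frac{\Pi_\lambda^2}{\Pi_{\lambda/(1+s)}}&\le K\Big(\frac\lambda{1+s}\Big)+K\Big(\frac\lambda{1-s}\Big)-2K(\lambda)\\
&\le K'(\lambda)\,\frac{2\lambda s^2}{1-s^2}\le\frac43s^2k(\lambda).\qquad∎
\end{aligned}$$

*Proof of Proposition 3.* By (2), $U\le5d$ on $\mathcal S$. Convexity of $U$ and (11) give, for every $x'\in\mathcal S$ and $b\ge2L\lambda$,
$$e^{-U_\lambda(x)}\le\exp\Big(5bd-\frac{\|x-z\|^2}{4\lambda}\Big)\exp\Big(-U\Big(\frac{z+bx'}{1+b}\Big)\Big). \tag{12}$$

Assume (b). We use a Gaussian shift, as in the standard proof of the dual Sudakov inequality. Take $b=2\sqrt\lambda/r$, which is at least $2L\lambda$, and
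$$x'=x_0+r(\zeta+v),\qquad v=\frac{x-z}{br}.$$
A change of measure and the Cauchy-Schwarz inequality give
$$\tfrac12\le\Pr(x_0+r\zeta\in\mathcal S)\le\Pr(x'\in\mathcal S)^{1/2}\,e^{\|v\|^2/2}.$$
Thus $\Pr(x'\in\mathcal S)\ge\frac14\exp(-\|x-z\|^2/(4\lambda))$.

Note that $z+bx'=x+b(x_0+r\zeta)$ no longer involves $z$. Integrating (12) over the event $\{x'\in\mathcal S\}$ gives
$$e^{-U_\lambda(x)}\le4e^{5bd}\;\mathbb E\exp\Big(-U\Big(\frac{x+b(x_0+r\zeta)}{1+b}\Big)\Big).$$
Integrating in $x$ yields $Z(\lambda)\le4e^{5bd}(1+b)^dZ\le4e^{6bd}Z$, which is the first bound.

Assume (c), and put $A=d^2\lambda/r_0^2\ge Ld\lambda$. For each integer $j\ge0$, consider the set where $j\le d\|x-z\|/r_0<j+1$. On it, apply (12) with $b=2L\lambda+(j+1)/d$ and $x'=x_0+(x-z)/b\in\mathcal S$. Integrating and summing,
$$\frac{Z(\lambda)}Z\le\sum_{j\ge0}\exp\Big(12A+6+6j-\frac{j^2}{4A}\Big)\le e^{6+61A}\sum_{j\ge0}e^{-j}\le e^{7+61A},$$
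where we used $7j-j^2/(4A)\le49A$. ∎

### E. Proof of Lemma 1

Translate the mean of $\Pi$ to zero, and let $B$ be its Ball body. By (F5), for each unit vector $\theta$, the average of $|\langle x,\theta\rangle|$ over $B$ is at least $\sigma/(4e)$. The covariance $\Sigma$ of the uniform law on $B$ therefore satisfies $\Sigma^{1/2}\succeq c\sigma I$.

Apply (F6) to $\Sigma^{-1/2}B$. It shows that $B$ contains the ball of radius $c\sigma$. With Jensen's inequality, it also gives
$$c\sigma\,\mathbb E\|\zeta\|_B\le\mathbb E\|\Sigma^{1/2}\zeta\|_B\le C\log^C(2d).$$
By Markov's inequality, both claims follow once we show that $B/4\subset\mathcal S$.

Suppose that $U(x/4)>U(0)+d+1$. By convexity, $\Pi(sx)\le e^{-4(d+1)s}\Pi(0)$ for $s\ge1/4$. For $s\le1/4$ we have $\Pi(sx)\le e^d\Pi(0)$. Hence
$$(d+1)\int_0^\infty s^d\,\frac{\Pi(sx)}{\Pi(0)}\,ds\le\frac{e^d}{4^{d+1}}+\frac{(d+1)!}{(4(d+1))^{d+1}}<1,$$
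so $x\notin B$. Every $x\in B$ thus satisfies $U(x/4)\le U(0)+d+1\le\min U+2d+1$. ∎

### F. Proof of Theorem 2

By Lemma 1, it suffices to treat conditions (b) and (c). We check that the target of each stage is $C$-warm for the next, and then add the costs.

*Step 1 of Algorithm 2.* By (2),
$$0\le U_{1/L}(x)\le1+\tfrac32L\|x\|^2 .$$
Let $\nu_t\propto e^{-V_t}$, where $V_t=U_{1/L}+t\|\cdot\|^2/2$. For $t=6Ld$, the warmness of $N(0,I/t)$ for $\nu_t$ is the product of Gaussian expectations $\mathbb Ee^{U_{1/L}}\cdot\mathbb Ee^{-U_{1/L}}$. This is at most $e\sqrt2$.

For every $t\ge0$, strong convexity and (2) give
$$d=\mathbb E\langle\nabla V_t(x),x\rangle\ge\tfrac12(\mu+t)\,\mathbb E\|x\|^2-\tfrac12 .$$
Let $\Psi(t)=\log\int e^{-V_t}$. By the Poincaré inequality,
$$\Psi''(t)=\operatorname{Var}_{\nu_t}\big(\|x\|^2/2\big)\le\frac{3d}{(\mu+t)^2}.$$
For consecutive values $t'<t$, we have $t-t'\le(\mu+t')/\sqrt d$. Hence
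$$\log\int\frac{\nu_t^2}{\nu_{t'}}=\Psi(2t-t')+\Psi(t')-2\Psi(t)\le3 .$$

There are $\tilde O(\sqrt d)$ stages. Theorem 1 applies to each with $\Lambda=2L+t$, $C_P=1/(\mu+t)$ and $k=d$. Their total cost is $\tilde O(d^{3/4}\sqrt{L/\mu})$. This is within the claimed bounds, because $\sqrt L\le1/r$ under (b) and $\sqrt L\le\sqrt d/r_0$ under (c).

*Step 2 of Algorithm 2.* By (4) and Proposition 2(iii), each target is $e^{4/3}$-warm for the next. By (4) and Proposition 2(ii), Theorem 1 applies to $U_\lambda$ with $\Lambda=2/\lambda$, $C_P=1/\mu$ and $k=\bar k(\lambda)$.

While $\lambda$ is halved, $\bar k$ changes by at most a factor of two, so there are $O(\bar k(\lambda)^{1/2})$ stages in that range. The number of halvings is logarithmic. The total cost is therefore
$$\tilde O\Big(\max_{\lambda_*\le\lambda\le1/L}\frac{\bar k(\lambda)^{3/4}}{\sqrt{\mu\lambda}}\Big).$$
Under (b), the ratio is proportional to $\lambda^{-1/8}$, and its value at $\lambda_*$ is $Cd/(r\sqrt\mu)$. Under (c), it is largest when $\lambda\asymp d\lambda_*$, where it is $O(d^{5/4}/(r_0\sqrt\mu))$.

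*Errors and Step 3.* Markov kernels do not increase TV distance, so the errors of the stages add. Choose the accuracy in Theorem 1 so that their sum over all stages and attempts is at most $\delta/2$. This affects only logarithmic factors.

With exact draws from $\Pi_{\lambda_*}$, each attempt succeeds with probability $e^{-K(\lambda_*)}\ge c$ and then has law $\Pi$. The probability that all $C\log(1/\delta)$ attempts fail is at most $\delta/2$. ∎

### G. Proof of Theorem 3

*Part 1.* Center at the given minimizer and take $\lambda_*=r_0^2/d^2$. By (4), $\Pi\le C\,\Pi_{\lambda_*}$. The start is therefore $CM$-warm for $\Pi_{\lambda_*}$, and by (F7) this law has Poincaré constant $CC_P$. Theorem 1 applies with $\Lambda=2/\lambda_*$ and $k=140$, at cost $\tilde O(d\sqrt{C_P}/r_0)$.

Accept the output with probability $\frac12e^{g^{\lambda_*}-g}$. For an exact draw from $\Pi_{\lambda_*}$, acceptance has probability at least $c$ and yields law $\Pi$. Conditional on rejection, the draw is 2-warm for $\Pi_{\lambda_*}$, so we can rerun the chain from it. As in Appendix F, $O(\log(1/\delta))$ attempts suffice and their TV errors add.

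*Part 2.* Take $\lambda=G^{-2}$, without centering. Then $0\le g-g^\lambda\le1/2$, so $\Pi_\lambda/\Pi$ is bounded above and below by constants. Warmness and the Poincaré constant change by constant factors.

Since $\|\nabla g^\lambda\|\le G$, (F2) gives $\rho(y)\le2Gh+Lh^2\sqrt d$ for every $y$. With $\Lambda=L+G^2$, condition (6) thus holds for
$$h=\frac c{\sqrt m\,(G+\sqrt L\,d^{1/4})}.$$
Steps 2–6 of Appendix C apply with this step size. The rejection procedure of Part 1 completes the proof.

*Part 3.* We add a weak Gaussian factor and remove it by rejection. Concentration of the radius is used for a similar purpose in [12].

Let $m=C\log(2/\delta)$, $\varrho(x)=\|x-x_c\|$ and $\bar\varrho=\mathbb E_\Pi\varrho\le R_0$. Define
$$t=\frac1{4m^2R_0\sqrt{C_P}},\qquad \phi=\frac t2\big(\varrho^2-\bar\varrho^2\big),\qquad \Pi'\propto e^{-\phi}\,\Pi .$$
Let $A=\{|\varrho-\bar\varrho|\le m\sqrt{C_P}\}$. On $A$ we have $|\phi|\le1/2$, and (F1) gives $\Pi(A^c)\le6e^{-m}$.

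Since $-\phi\le t\bar\varrho(\bar\varrho-\varrho)$, (F1) also gives $\mathbb E_\Pi e^{-2\phi}\le6$. Consequently, $\Pi'\ge c\,\Pi$ on $A$. By the Cauchy-Schwarz inequality, $\Pi'(A^c)\le Ce^{-m/2}$.

By (F5), for each unit vector $\theta$ and each real $b$, the event $\{|\langle x,\theta\rangle-b|\ge\sigma/4\}\cap A$ has $\Pi$-probability at least $1/4$. Hence $\operatorname{Cov}(\Pi')\succeq c\sigma^2I$.

The smooth part of the potential of $\Pi'$ is $t$-strongly convex. Its gradient has Lipschitz constant $L+t\le2\sigma^{-2}$, because $t\le1/C_P\le\sigma^{-2}$. By (F2), the mode of $\Pi'$ is within $R_0+\sqrt{d/t}$ of $x_c$. Theorem 2 therefore samples from $\Pi'$ at cost
$$\tilde O\Big(\frac d{\sigma\sqrt t}\Big)=\tilde O\Big(\frac{d\,R_0^{1/2}C_P^{1/4}}\sigma\Big).$$

Draw one reference point $x'\sim\Pi'$. Then draw independent points $x\sim\Pi'$, accepting each with probability
$$\min\{1,\ e^{\phi(x)-\phi(x')-1}\}.$$
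This probability does not involve the unknown $\bar\varrho$. When $x,x'\in A$, it is at least $e^{-2}$ and is proportional to $e^{\phi(x)}$, so an accepted point has law $\Pi(\cdot\mid A)$. After $O(\log(1/\delta))$ attempts, the total TV error is at most $\delta$. ∎
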